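\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\va}{\bar a}
\newcommand{\vb}{\bar b}
\newcommand{\vy}{\bar y}
\newcommand{\vz}{\bar z}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ft}{\operatorname{ft}}
\newcommand{\Near}{\operatorname{Near}}
\newcommand{\Win}{\operatorname{Win}}
\newcommand{\Ph}{\mathit{Ph}}
\newcommand{\Len}{\mathit{Len}}
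\newcommand{\audit}{\mathrm{audit}}
\newcommand{\pair}{\mathrm{pair}}

\begin{document}

\title{Separated Models \\ --- \\ A Decidable Common Extension of the Rabin and Shelah Fragments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two of the maximal decidable prefix--vocabulary classes of first-order logic lack the finite model property. Both have equality and one unary function $f$. The Rabin fragment admits every quantifier prefix but only unary predicates. The Shelah fragment admits all predicates but only the prefix $\exists^*\forall\exists^*$. We prove that the two can be combined, even in the presence of monadic second-order logic and two-variable logic. Satisfiability in countable structures and finite satisfiability are decidable for conjunctions of a monadic second-order sentence about $f$ and unary predicates, a Shelah sentence, and a relational two-variable sentence with equality. The conjuncts may share their symbols. The last two may also contain monadic first-order subformulas with any number of free variables, and monadic second-order subformulas with one free variable. The key is a semantic form of separateness of variables: if the conjunction of the first two sentences has a countable model, then it has one in which every relation is a Boolean combination of equations and unary predicates, of computably bounded size. The bound of one free variable is optimal. If reachability along $f$ is admitted as a binary atom in the monadic first-order subformulas, both problems become undecidable.
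\end{abstract}


\section{Introduction}

The classical decision problem asks which syntactic classes of first-order sentences have a decidable satisfiability problem. For the standard classes, which are specified by quantifier prefixes and vocabularies, the answer is known~\cite{BGG}. Apart from the essentially finite classes, there are seven maximal decidable ones, and five of them have the finite model property. The remaining two have equality and a single unary function symbol $f$. They are the \emph{Rabin fragment}~\cite{Rabin}, in which all predicates are unary, and the \emph{Shelah fragment}~\cite{Shelah}, in which the prefix is $\exists^*\forall\exists^*$.

Maximality among the standard classes does not rule out common decidable extensions. Sturm, Voigt, and Weidenbach~\cite{SVW} found one for the monadic and the Bernays--Sch\"onfinkel--Ramsey fragments by requiring certain variables to be \emph{separated}, that is, never to occur in the same atom. Voigt~\cite{Voigt} applied this idea to many other fragments, and proposed containment of the monadic fragment as the test that such an extension should pass. For function symbols without equality, his methods absorb the monadic class into the $\exists^*\forall\exists^*$ class. With equality and one unary function, the monadic class is the Rabin fragment, and here the approach reaches a limit. Voigt's extension of the Shelah fragment has the same expressive power as the original, and no Shelah sentence can say that $f$ is injective (Remark~\ref{rem:injective}).

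In the present paper we obtain the missing common extension. Since its sentences cannot be rewritten into equivalent Shelah sentences, we look for separateness in their models.

\begin{definition}[Separated structure]\label{def:separated}
A structure $\cB$ is \emph{$(N,D)$-separated} if its elements can be colored with $N$ colors so that, for every predicate symbol $R$ of arity $r\ge2$, the truth value of $R(b_1,\ldots,b_r)$ depends only on the colors of $b_1,\ldots,b_r$ and on which of the equations $f^i(b_s)\approx f^j(b_t)$ with $i,j\le D$ hold.
\end{definition}

Over such a structure, every atom can be replaced by a quantifier-free formula in which distinct variables meet only in equations. Consider, for instance, the sentence
\[
\forall x\exists y.\, E(x,y)\wedge E(f(x),y)\wedge\neg E(y,x),
\]
together with a monadic second-order axiom which makes $f$ the successor function on $\mathbb N$. One model interprets $E$ by the order, and this model is not separated. Another one lets $E(x,y)$ hold when $y-x$ is $1$ or $2$ modulo $5$. Now five colors determine $E$, and all witnesses can be taken from $\{0,\ldots,4\}$. We show that a separated model can always be found, with computable $N$ and $D$. In general this requires changing the domain and the function $f$, and the change must be invisible to the second-order axiom.

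\medskip\noindent
Our contributions are the following. Throughout, structures are finite or countably infinite.
\begin{enumerate}[label=(\arabic*)]
\item We define the \emph{Rabin--Shelah fragment (RS)}. It is closed under conjunction and disjunction. It contains the monadic second-order logic of one unary function, the Shelah fragment, and the relational two-variable fragment with equality. We prove that satisfiability and finite satisfiability are decidable for RS (Theorem~\ref{thm:main}).
\item We prove a separated model property for conjunctions of a monadic second-order sentence and a Shelah sentence (Theorem~\ref{thm:separated}). The proof does not use Shelah's theorem.
\item We show that RS becomes undecidable when a single second-order definable binary relation, reachability along $f$, may be used outside of subformulas with one free variable (Theorem~\ref{thm:reach}). Table~\ref{tab:limits} compares this with the other natural relaxations of RS.
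\end{enumerate}

\begin{table}[ht]
\caption{Relaxations of RS (Definition~\ref{def:RS}) that make satisfiability undecidable.}
\label{tab:limits}
\centering
\medskip
\begin{tabular}{ll}
Relaxation & Reference\\ \hline
a second universal quantifier in the Shelah part & \cite{Goldfarb}\\
a second unary function symbol & \cite{BGG}\\
$f$ in the binary atoms of the two-variable part & \cite{BGG}\\
second-order subformulas with two free variables & Theorem~\ref{thm:reach}
\end{tabular}
\end{table}


\section{Preliminaries}

\subsubsection*{Syntax}

A vocabulary is finite and consists of the unary function symbol $f$, constant symbols, and predicate symbols of positive arity. Equality is written $\approx$. An atom is \emph{monadic} if it is an equation or its predicate symbol is unary. All other atoms are \emph{polyadic}. An \emph{MSO formula} is built from monadic atoms and atoms $t\in U$, with $U$ a set variable, by Boolean connectives and by quantifiers over elements and over sets. In particular, MSO formulas contain no polyadic atoms.

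\subsubsection*{Semantics}

Structures $\cA,\cB$ have nonempty countable domains $A,B$. For first-order sentences countability is no restriction. Set quantifiers range over all subsets of the domain. We use two classical theorems.

\begin{theorem}[Rabin~\cite{Rabin}; see also~\cite{BGG}, Section~7.2]\label{thm:rabin}
It is decidable whether an MSO sentence has a countable model, and whether it has a finite model.
\end{theorem}

The second theorem concerns rooted unordered trees with labels from a finite alphabet. The trees may be infinite and infinitely branching. A \emph{tree automaton} has finitely many states, an initial state, a parity condition, and finitely many transitions $(p,\alpha,p_1\ldots p_j,Q)$, where $\alpha$ is a label, $j\ge0$, and $Q$ is a set of states. An \emph{accepting run} assigns a state to every node so that the following conditions hold. The root gets the initial state, and every infinite branch satisfies the parity condition. For each node with state $p$ and label $\alpha$ there is a transition $(p,\alpha,p_1\ldots p_j,Q)$ such that $j$ distinct \emph{designated} children have the states $p_1,\ldots,p_j$ and all other children have states in $Q$.

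\begin{theorem}[Walukiewicz~\cite{Walukiewicz}]\label{thm:automata}
From a monadic second-order sentence about labeled trees, in the language of the parent relation, one can compute a tree automaton that has an accepting run on exactly the trees satisfying the sentence.
\end{theorem}

\subsubsection*{Additional Notation}

We write $[k]$ for $\{1,\ldots,k\}$. In a structure, $a$ is a \emph{child} of $f(a)$. The \emph{orbit} of $a$ is $\{f^i(a)\mid i\ge0\}$, and $a$ lies \emph{on a cycle} if $f^i(a)=a$ for some $i\ge1$. We put
\[
\dist(a,b):=\min\{i+j\mid f^i(a)=f^j(b)\},
\]
with $\min\emptyset=\infty$. This is the distance in the undirected graph of $f$. \emph{Components} are the connected components of that graph. Each contains at most one cycle.


\section{The Rabin--Shelah Fragment (RS)}

We first recall what is known about the ingredients. The Rabin fragment is decidable by Theorem~\ref{thm:rabin}. Shelah~\cite{Shelah} decided satisfiability and finite satisfiability for his fragment by a reduction to that theorem; a detailed account is in~\cite{BGG}, Section~7.3. The two-variable fragment with equality has the finite model property~\cite{Mortimer,GKV}.

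Some combinations have been studied. Eiter, Gottlob, and Gurevich~\cite{EGG} showed that existential second-order sentences with first-order prefix $\exists^*\forall\exists^*$ define only regular languages of finite words with successor. Charatonik and Witkowski~\cite{CW} decided finite satisfiability for two-variable logic with counting and trees. Kotek, Veith, and Zuleger~\cite{KVZ} decided it for two-variable logic with counting together with a monadic second-order sentence about a reduct of bounded tree-width. The first result is confined to words, and the other two do not cover the Shelah fragment. We know of no earlier decision procedure even for a Shelah sentence together with the axiom that $f$ is injective.

A \emph{test} is a formula $\beta(t)$, where $t$ is a term and $\beta(v)$ is an MSO formula with no free variable other than the element variable $v$. A \emph{Rabin formula} is built from tests and equations by Boolean connectives and first-order quantifiers. Thus every MSO sentence is a Rabin formula, and so is every first-order formula without polyadic atoms.

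\begin{definition}[Rabin--Shelah fragment (RS)]\label{def:RS}
RS consists of all $\wedge$-$\vee$-combinations of sentences of the following two kinds.
\begin{enumerate}[label=(\alph*)]
\item Sentences $\exists\vz\,\forall x\exists\vy.\,\psi$, where $\psi$ is a Boolean combination of Rabin formulas and polyadic atoms with arbitrary terms as arguments. Any of the quantifiers may be absent.
\item Sentences built by Boolean connectives and quantifiers over two variables $x,y$ from Rabin formulas whose free variables are among $x,y$, and from polyadic atoms all of whose arguments are $x$ or $y$.
\end{enumerate}
\end{definition}

\begin{example}
The following sentence belongs to RS:
\begin{align*}
&\Bigl(\forall U.\,\bigl(c\in U\wedge\forall v.\,(v\in U\rightarrow f(v)\in U)\bigr)\rightarrow\forall v.\,v\in U\Bigr)
\;\wedge\;\Bigl(\forall xy.\,E(x,y)\rightarrow\neg E(y,x)\Bigr)\\
&\wedge\;\forall x\exists yz.\,E(x,y)\wedge E(y,z)\wedge E(z,f(x))\wedge\forall v.\,\bigl(f(v)\approx z\rightarrow P(v)\vee v\approx y\bigr).
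\end{align*}
The third conjunct shares $f$ with the first and $E$ with the second.
\end{example}

\begin{theorem}\label{thm:main}
Satisfiability in countable structures and finite satisfiability are decidable for RS.
\end{theorem}

For example, one can decide whether a Shelah sentence holds in some expansion of $(\mathbb N,+1)$, or of the infinite binary tree with its parent function. One can also decide whether a Shelah sentence entails a given Rabin sentence or two-variable sentence. Voigt's separated versions of the Shelah and two-variable fragments may be used as further conjuncts, since they translate effectively into the originals (\cite{Voigt}, Theorem~5.8 and Lemma~9.3).

The proof of Theorem~\ref{thm:main} will be completed in Section~\ref{sec:translation}.

\subsection{A Normal Form for RS}

We begin with a form of quantifier elimination for one unary function. Results of this kind are known, see~\cite{DO}.

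\begin{lemma}\label{lem:qe}
Every Rabin formula is effectively equivalent to a Boolean combination of tests and equations.
\end{lemma}
\begin{proof}
It suffices to treat $\exists v.\,\chi$, where $\chi$ is a conjunction of possibly negated tests and equations, each containing $v$. We merge those that contain no other variable into one test $\beta(v)$. The remaining ones have the form $f^i(v)\approx t$ or $f^i(v)\not\approx t$, where $v$ does not occur in $t$. We use induction on the largest $i$.

If some $v\approx t$ occurs, we substitute $t$ for $v$. Otherwise, $\chi$ has the form
\[
\beta(v)\wedge v\not\approx t_1\wedge\ldots\wedge v\not\approx t_r\wedge\chi'(f(v)).
\]
If $\chi'$ is empty, then $\exists v.\,\chi$ says that there are more elements satisfying $\beta$ in the domain than in $\{t_1,\ldots,t_r\}$. If not, then $\exists v.\,\chi$ is equivalent to $\exists u.\,\chi'(u)\wedge\eta$, where $\eta$ says that $u$ has more children satisfying $\beta$ in the domain than in $\{t_1,\ldots,t_r\}$. Both counting statements need thresholds only up to $r+1$, so they are Boolean combinations of tests and equations. The only equations of $\eta$ that contain $u$ are $u\approx f(t_j)$. After passing to disjunctive normal form, we can therefore apply the induction hypothesis.
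\end{proof}

A sentence is in \emph{normal form} if it has the shape $\mu\wedge\forall x\exists\vy.\,\psi$, where $\mu$ is an MSO sentence and $\psi$ is quantifier free. Constant symbols are allowed.

\begin{lemma}\label{lem:normal}
From an RS sentence $\varphi$ one can compute finitely many sentences in normal form such that $\varphi$ has a model (a finite model) if and only if one of them does.
\end{lemma}
\begin{proof}
By distributivity we may assume that $\varphi$ is a conjunction of sentences of the kinds (a) and (b). We replace the variables $\vz$ by fresh constant symbols. To the conjuncts of kind (b) we apply Scott's transformation (see~\cite{GKV}), treating Rabin formulas as atoms. It names the quantified subformulas by fresh unary predicates, and leaves conjuncts with the prefixes $\forall\forall$ and $\forall\exists$. We also name the atoms $R(x,\ldots,x)$ by unary predicates, whose definitions are of kind (a). After merging conjuncts we have
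\begin{equation}\label{eq:scott}
\bigl(\forall xy.\,\theta(x,y)\bigr)\wedge\forall x\exists\vy.\,\psi .
\end{equation}
Here $\theta$ and $\psi$ are Boolean combinations of Rabin formulas and polyadic atoms, and every polyadic atom of $\theta$ has the set of arguments $\{x,y\}$.

For each assignment of truth values to the polyadic atoms with that set of arguments, substitute the values into $\theta(x,y)\wedge\theta(y,x)$. Let $\theta^\circ$ be the disjunction of the results. It is a Rabin formula. Sentence~\eqref{eq:scott} entails
\begin{equation}\label{eq:repair}
\bigl(\forall xy.\,x\not\approx y\rightarrow\theta^\circ\bigr)\wedge\forall x\exists\vy.\,\psi\wedge\bigwedge_{s,t}\theta(s,t),
\end{equation}
where $s,t$ range over $x$ and the arguments of the polyadic atoms of $\psi$.

Conversely, take a model of~\eqref{eq:repair} and fix witnesses for every $x$. We have $\theta(a,a)$ for all $a$. Call $\{a,b\}$ \emph{bad} if $\theta(a,b)\wedge\theta(b,a)$ fails. Because of $\theta^\circ$, we can repair each bad pair by changing the relations on the tuples whose set of entries is exactly $\{a,b\}$. Different repairs concern different tuples, and they do not affect Rabin formulas. The fixed witnesses still satisfy $\psi$, since no two arguments of a polyadic atom of $\psi$ form a bad pair. We obtain a model of~\eqref{eq:scott} on the same domain.

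Finally, apply Lemma~\ref{lem:qe} to the Rabin formulas in the second conjunct of~\eqref{eq:repair}, and replace each test $\beta(t)$ by an atom $P_\beta(t)$ with a fresh predicate symbol. Let $\mu$ consist of the first conjunct and the definitions $\forall v.\,P_\beta(v)\leftrightarrow\beta(v)$.
\end{proof}


\section{Copying Elements under MSO Constraints}\label{sec:copying}

To build a separated model we will need many copies of each witness. An MSO sentence can forbid the copying of certain children, for instance by requiring $f$ to be injective on some set. In this section we show that it suffices to protect a bounded number of children of each element.

\begin{definition}[Frame]
Let $\cA$ be a structure and let $Z\subseteq A$ be a set whose elements we call \emph{rigid}. A set is \emph{closed} if it contains, along with each element, its $f$-image and its rigid children. A pair $(Z,S)$ is a \emph{frame of width $k$} for $\cA$ if
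\begin{enumerate}[label=(\alph*)]
\item every element has at most $k$ rigid children,
\item every element on a cycle is rigid, and
\item $S$ is a closed subset of $Z$ that contains the values of all constant symbols.
\end{enumerate}
Given a frame, $\cl(a)$ denotes the least closed set that includes $S\cup\{a\}$.
\end{definition}

Notice that $\cl(a)=\cl(f(a))$ for rigid $a$, and that $\cl(a)=S$ for $a\in S$.

\begin{lemma}\label{lem:closure}
Fix a frame of width $k$. Let $a\in A$ and $r\ge0$.
\begin{enumerate}[label=(\roman*)]
\item Every finite nonempty $U\subseteq\cl(a)$ has an element $u$ with $U\subseteq\cl(u)$.
\item At most $(k+3)^{2r}$ elements of $\cl(a)$ lie within distance $r$ of any given element of $A$. In particular, the same holds for $S$.
\item We have $b\in\cl(a)$ and $\dist(a,b)\le r$ if and only if there are $i,j$ with $i+j\le r$ such that $f^i(a)=f^j(b)$ and $b,\ldots,f^{j-1}(b)$ are rigid.
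\end{enumerate}
\end{lemma}
\begin{proof}
The set $\cl(a)$ consists of $S$ and of all $b$ such that, for some $i$ and $j$, $f^j(b)=f^i(a)$ and $b,\ldots,f^{j-1}(b)$ are rigid. Indeed, these elements belong to $\cl(a)$ and form a closed set. Hence, the closure of any $b\in\cl(a)$ is $S$ or one of the sets $\cl(f^i(a))$. These sets form a chain, which proves (i).

The non-rigid elements of $\cl(a)$ lie in the orbit of $a$ and not on a cycle. So no two of them have the same $f$-image, and the graph of $f$ on $\cl(a)$ has degree at most $k+2$. As $\cl(a)$ is closed under $f$, distances inside it agree with distances in $A$. Two elements within distance $r$ of a third are within distance $2r$ of each other. This gives (ii).

In (iii), the direction from right to left is clear. For the converse, take $f^i(a)=f^j(b)$ with $i+j$ minimal. Suppose that $f^l(b)$ is not rigid for some $l<j$. Then $f^l(b)=f^p(a)$ for some $p$, and $f^{p+j-l}(a)=f^i(a)$. If $p\ge i$, then $f^p(a)$ lies on a cycle and is rigid. If $p<i$, then $i+j$ was not minimal. Both cases are impossible.
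\end{proof}

\begin{definition}[The structure of copies]
Fix a frame for $\cA$, a number $L\ge1$, and a map $\ell:S\to[L]$. The domain of $\cA[\ell]$ consists of all pairs $(a,\lambda)$, where $a\in A$ and $\lambda:\cl(a)\to[L]$ extends $\ell$ and has the value $1$ at all but finitely many elements outside $S$. We put
\[
f(a,\lambda):=\bigl(f(a),\lambda|_{\cl(f(a))}\bigr).
\]
A constant symbol $c$ denotes $(c^\cA,\ell)$. A unary predicate holds of $(a,\lambda)$ if it holds of $a$. The other predicate symbols are not yet interpreted.
\end{definition}

The structure $\cA[\ell]$ is countable, and it is finite if $\cA$ is finite. The projection $\pi(a,\lambda):=a$ commutes with $f$, and every element of $S$ has exactly one preimage. For $b=(a,\lambda)$ and $u\in\cl(a)$ we put
\[
\sigma_b(u):=\bigl(u,\lambda|_{\cl(u)}\bigr).
\]
The map $\sigma_b$ is injective, commutes with $f$, and sends $a$ to $b$. If $b'=\sigma_b(u)$, then $\sigma_{b'}$ is the restriction of $\sigma_b$ to $\cl(u)$.

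\begin{lemma}\label{lem:copy}
From an MSO sentence $\mu$ and the vocabulary one can compute a number $k$ such that every model $\cA$ of $\mu$ has a frame of width $k$ for which $\cA[\ell]\models\mu$ holds for all $L$ and $\ell$.
\end{lemma}
\begin{proof}
We first encode $\cA$ by a tree $\cT(\cA)$. Choose a representative in every component, on the cycle if there is one. Let $O$ be the union of the orbits of the representatives. The nodes of $\cT(\cA)$ are the elements of $A$ and a new root. The representatives are the tree children of the root. The orbit of each representative $r$ is laid out as a downward path $r,f(r),f^2(r),\ldots$ without repetitions. The tree parent of any $a\notin O$ is $f(a)$. The labels record the unary predicates, the constants, and membership in $O$.

The function $f$ is definable in this tree. Outside $O$ it is the parent function. An element of $O$ is mapped to its tree child in $O$ if there is one, and otherwise to the representative at the top of its path. Hence $\mu$ translates into a sentence about trees. Take an automaton for this sentence by Theorem~\ref{thm:automata}, and let $k_0$ bound the number of designated children in its transitions. Fix an accepting run on $\cT(\cA)$, with a transition and designated children for every node.

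Let $Z$ consist of $O$, the designated nodes, and the orbits of the constants. Let $S$ be the least closed set containing the constants and the designated representatives. The orbits of these generators are rigid, so $S\subseteq Z$. An element has at most one child in $O$. Outside $O$ it has at most $k_0$ designated children, and at most one child in the orbit of each constant. Thus $(Z,S)$ is a frame whose width $k$ is $k_0+1$ plus the number of constant symbols.

Let $\cB:=\cA[\ell]$. If $a$ lies in the component of the representative $r$, then $\cl(r)\subseteq\cl(a)$, because the orbit of $r$ is rigid and meets the orbit of $a$. So the component of $b=(a,\lambda)$ contains $\sigma_b(r)$. It contains no other preimage of $r$, since $f$ preserves $\lambda|_{\cl(r)}$. The orbit of $\sigma_b(r)$ is a copy of the orbit of $r$, and it contains $b$ if $a\in O$. We may therefore use the preimages of the representatives to form $\cT(\cB)$. Then $\pi$ extends to a map from $\cT(\cB)$ to $\cT(\cA)$ that preserves the root, parents, and labels.

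Let $b$ be a node of $\cT(\cB)$ and let $a'$ be a designated tree child of $\pi(b)$. Then exactly one tree child of $b$ is mapped to $a'$. If $b$ is the root, this holds because $a'\in S$. If $b=(a,\lambda)$, then one of $a,a'$ is a rigid child of the other with respect to $f$. So $\cl(a)=\cl(a')$, and the tree child in question is $(a',\lambda)$. All remaining tree children of $b$ are mapped to nodes that are not designated. Moreover, infinite branches are mapped to infinite branches. Composing the run with $\pi$ thus gives an accepting run on $\cT(\cB)$, and $\cB\models\mu$.
\end{proof}


\section{Translation of RS into MSO}\label{sec:translation}

It remains to interpret the polyadic predicates on a structure of copies.

\begin{proposition}\label{prop:expand}
From a sentence $\forall y_0\exists y_1\ldots y_m.\,\psi$ with quantifier-free $\psi$, the vocabulary, and a number $k$, one can compute $N$ and $D$ with the following property. For every model $\cA$ of the sentence and every frame of width $k$ for $\cA$, there are $L$ and $\ell$ such that some $(N,D)$-separated expansion of $\cA[\ell]$ is a model of the sentence.
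\end{proposition}

The plan of giving rare configurations special treatment and then appealing to Rabin's theorem goes back to Shelah. We borrow the terms \emph{king} and \emph{court} from the proof for two-variable logic in~\cite{GKV}. On the tuples that lie in a small window around one of their entries, the relations will be inherited from $\cA$. On all other tuples they will be read off a finite random structure. Random structures of this kind come from Fagin~\cite{Fagin}, and were used for the decision problem by Gurevich and Shelah~\cite{GS}. The main difficulty lies in the elements of $S$, which cannot be copied.

Fix the data of the proposition. Let $n\ge1$ bound the nesting depth of $f$ in $\psi$. Let $T$ be the set of terms $f^i(v)$, where $i\le n$ and $v$ is one of $y_0,\ldots,y_m$ or a constant symbol. Put $q:=|T|$ and $D:=n(m+1)$. For $\va=(a_0,\ldots,a_m)\in A^{m+1}$ and $t\in T$, we write $t(\va)$ for the value of $t$. Let
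\[
\Near(a):=\{b\in\cl(a)\mid\dist(a,b)\le D\}.
\]

\begin{lemma}\label{lem:color}
For $\Gamma:=2(k+3)^{4D}+1$ there is a map $\gamma:A\to[\Gamma]$ that is injective on every set $\Near(a)$.
\end{lemma}
\begin{proof}
Draw an edge from each $u$ to all other elements of $\cl(u)$ within distance $2D$. By Lemma~\ref{lem:closure}(i), any two elements of $\Near(a)$ are adjacent. By Lemma~\ref{lem:closure}(ii), out-degrees are at most $(k+3)^{4D}$. So every finite subgraph has a vertex of degree less than $\Gamma$, and can be properly colored with $\Gamma$ colors. The claim follows by compactness.
\end{proof}

\begin{lemma}\label{lem:random}
One can compute $L_0$ such that for every $L\ge L_0$ there is an interpretation $\cF$ of the polyadic predicates on $[L]^2$ with the following property. Let $U\subseteq[L]^2$ have fewer than $q$ elements, let $i\in[L]$, and let truth values be prescribed for all polyadic atoms over $U\cup\{*\}$ that contain the new symbol $*$. Then some point $(i,l)\notin U$, put in place of $*$, yields these truth values.
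\end{lemma}
\begin{proof}
Decide all atoms by independent fair coin tosses. Let $e$ be the number of polyadic atoms over $q$ elements. For a fixed requirement, the points $(i,l)\notin U$ succeed independently, each with probability at least $2^{-e}$. The probability that some requirement fails is at most $(L^2+1)^q\cdot L\cdot2^e\cdot(1-2^{-e})^{L-q}$. This is less than $1$ from a computable $L_0$ on.
\end{proof}

\subsection{Kings and Their Court}

The \emph{profile} of $\va\in A^{m+1}$ records which atoms over $T$, equations included, are true under $\va$, and which terms of $T$ have their value in $S$. The \emph{footprint} of an element is $\ft(a):=\{a,f(a),\ldots,f^n(a)\}$. The footprint of a tuple is the union of the footprints of its entries. Join two indices of a tuple if the footprints of their entries intersect. The connected components of this graph are the \emph{clusters} of the tuple. Tuples with the same profile have the same clusters.

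A \emph{piece} is a tuple, indexed by a nonempty set $C\subseteq\{0,\ldots,m\}$, that has only one cluster. Its footprint has at most $q$ elements and diameter at most $D$. The \emph{terms of $C$} are the terms $f^i(y_j)\in T$ with $j\in C$.

Let $K\subseteq S$ be finite. The \emph{$K$-type} of a piece records
\begin{itemize}
\item its index set $C$,
\item for every term of $C$, the $\gamma$-color of its value and whether the value lies in $S$, and
\item the truth values of all atoms, equations included, whose arguments are terms of $C$ or elements of $K$.
\end{itemize}
The number of $K$-types has a bound $M$ that is computable from $|K|$ and the fixed input. Elements of $[L]$ will be called \emph{labels}. The next lemma finds substitutes for the missing copies of elements of $S$.

\begin{lemma}\label{lem:court}
For every finite $K\subseteq S$ there are a finite set $X$ with $K\subseteq X\subseteq S$, a number $L\ge L_0+\Gamma+|X|$, a map $\ell:S\to[L]$, and a set of $K$-types, called \emph{frequent}, with the following properties.
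\begin{enumerate}[label=(\alph*)]
\item $L$ is bounded by a computable function of $|K|$ and the fixed input.
\item Every piece whose footprint meets $S\setminus X$ has a frequent $K$-type.
\item Let $\tau$ be frequent. Prescribe labels for the terms that lie in $S$ according to $\tau$, with equal labels for terms that are equal according to $\tau$. Then, for every $Y\subseteq A$ with $|Y|\le q$, there is a piece of type $\tau$ that carries these labels under $\ell$ and whose footprint has distance more than $D$ from $X\cup Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
The \emph{weight} of a $K$-type is the number, possibly infinite, of elements of $S$ that lie in the footprint of some piece of this type. Put $w_0:=0$ and
\[
L^{(i)}:=L_0+\Gamma+|K|+Mw_i,
\qquad
w_{i+1}:=(k+3)^{6D}\Bigl(L^{(i)}+q(q+1)M\bigl(L^{(i)}\bigr)^q\Bigr).
\]
There are at most $M$ weights. Hence, for some $i\le M$, no weight $w$ satisfies $w_i<w\le w_{i+1}$. Let $L:=L^{(i)}$, and call a type frequent if its weight exceeds $w_{i+1}$. Let $X$ consist of $K$ and of all elements of $S$ in the footprints of pieces of the other types. Then $|X|\le|K|+Mw_i$, and (a) and (b) hold.

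There are at most $ML^q$ pairs of a frequent type and a prescription of labels. For each pair we reserve $q+1$ pieces of that type. We choose the pieces one after the other, each with a footprint at distance more than $2D$ from $X$ and from all earlier footprints. At any time the set to be avoided has at most $L+q(q+1)ML^q$ elements. By Lemma~\ref{lem:closure}(ii), at most $w_{i+1}$ elements of $S$ lie within distance $3D$ of it. So every frequent type has a piece whose footprint contains an element farther away, and that piece can be chosen.

Define $\ell$ as prescribed on the reserved pieces, and arbitrarily elsewhere. An element of $Y$ is within distance $D$ of at most one reserved piece. This proves (c).
\end{proof}

We fix such data for every $K$ and call $X=X(K)$ the \emph{court} of $K$. The elements of $K$ are the \emph{kings}. Promoting the whole court to kings refines the types and may produce a new court. The next lemma shows that the promotions can be stopped. Its branching argument is in the spirit of the sunflower lemma~\cite{ER}.

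\begin{lemma}\label{lem:kings}
There is a set $K\subseteq S$ of computably bounded size that contains the values of all variable-free terms of $T$ and has the following property. For every $\va\in A^{m+1}$ there is a tuple $\va'$ with the same profile such that each cluster $C$ satisfies one of these conditions:
\begin{enumerate}[label=(\roman*)]
\item the piece $\va'|_C$ has a frequent $K$-type, or
\item for every term $t$ of $C$ with $t(\va)\in S$ we have $t(\va)=t(\va')\in K$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a profile $\rho$, let $T_\rho$ be the set of terms that contain a variable and lie in $S$ according to $\rho$. We maintain a set $K$ and a finite set of \emph{nodes}. A node is a pair $(\rho,p)$, where $p$ is a partial map from $T_\rho$ to $K$. The terms of $T_\rho$ outside the domain of $p$ are its \emph{open} terms. A tuple \emph{matches} the node if it has the profile $\rho$ and gives each $t$ in the domain of $p$ the value $p(t)$. Initially, $K$ consists of the values of the variable-free terms of $T$, and the nodes are all pairs $(\rho,\emptyset)$.

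A node is \emph{good} for the current $K$ if some matching tuple gives all its open terms values outside $X(K)$. As long as some node $(\rho,p)$ is not good, we replace it by all nodes $(\rho,p\cup\{t\mapsto u\})$ with $t$ open and $u\in X(K)$, and then replace $K$ by $X(K)$. This preserves the invariant that every tuple matches some node.

Suppose the process has stopped. Given $\va$, take a node that it matches and a tuple $\va'$ showing that the node is good. If a cluster has an open term, then (i) holds by Lemma~\ref{lem:court}(b). Otherwise (ii) holds.

It remains to bound the process. List the numbers of nodes with $q,q-1,\ldots,0$ open terms. This vector in $\mathbb N^{q+1}$ decreases lexicographically in every step, so the process stops. Let the \emph{size} be $|K|$ plus the number of nodes. We can compute a bound $s_0$ on the initial size, and an increasing function $G$ with $G(s)>s$ such that one step leads from size at most $s$ to size at most $G(s)$. Put $\Phi_0:=G$ and $\Phi_{h+1}(s):=\Phi_h^{s+1}(s)$, where exponents denote iteration.

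Let $v_0,\ldots,v_{e-1}$ be a lexicographically decreasing sequence in $\mathbb N^h$ in which the entries of $v_t$ are at most $G^t(s)$. We claim that $G^e(s)\le\Phi_h(s)$. For $h=0$ we have $e\le1$. For $h>0$, the first entry divides the sequence into at most $s+1$ blocks, and we apply the induction hypothesis to each block in turn. Consequently, $|K|\le\Phi_{q+1}(s_0)$ at the end.
\end{proof}

\subsection{Construction of the Separated Model}

\begin{proof}[Proof of Proposition~\ref{prop:expand}]
Take $K$ from Lemma~\ref{lem:kings}, the associated $X,L,\ell$ from Lemma~\ref{lem:court}, and $\cF$ from Lemma~\ref{lem:random}. The \emph{window} of $a\in A$ is
\[
\Win(a):=
\begin{cases}
\Near(a)\cup X & \text{if $a$ is within distance $D$ of $X$,}\\
\Near(a)\cup K & \text{otherwise.}
\end{cases}
\]
It is a subset of $\cl(a)$. Let $\gamma':A\to[L]$ agree with $\gamma$ outside $X$ and take distinct values greater than $\Gamma$ on $X$. Then $\gamma'$ is injective on every window. For an element $b=(a,\lambda)$ of $\cA[\ell]$ we put
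\[
\Win(b):=\sigma_b(\Win(a))
\qquad\text{and}\qquad
h(b):=\bigl(\gamma'(a),\lambda(a)\bigr)\in[L]^2 .
\]
In either structure, a tuple is \emph{local} if all its entries lie in the window of one of them, called a \emph{center}. The projection of a local tuple is local. We expand $\cA[\ell]$ to a structure $\cB$ by
\[
\cB\models R(\vb)
\quad:\Longleftrightarrow\quad
\begin{cases}
\cA\models R(\pi(\vb)) & \text{if $\vb$ is local,}\\
\cF\models R(h(\vb)) & \text{otherwise.}
\end{cases}
\]

\medskip\noindent
\underline{Claim I:} $\cB$ is $(N,D)$-separated for a computable $N$.

\smallskip\noindent
\underline{Proof:}
Let the color of $b=(a,\lambda)$ record the following data:
\begin{itemize}
\item the point $h(b)$;
\item whether $a$ lies in $K$, in $X$, or within distance $D$ of $X$;
\item which of $a,\ldots,f^{D}(a)$ are rigid;
\item the images under $\gamma'$ of the relations of $\cA$ restricted to $\Win(a)$.
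\end{itemize}
Since $L$ is computably bounded, so is the number of colors.

We have $b'\in\sigma_b(\Near(a))$ if and only if $f^i(b)=f^j(b')$ for some $i,j$ with $i+j\le D$ such that $\pi(b'),\ldots,f^{j-1}(\pi(b'))$ are rigid. One direction follows from Lemma~\ref{lem:closure}(iii), as $\sigma_b$ commutes with $f$. In the other direction, that lemma gives $\pi(b')\in\Near(a)$. Moreover, $\pi(b')$ and $f^j(\pi(b'))$ have the same closure, so the second component of $b'$ is that of $f^i(b)$, which is a restriction of $\lambda$.

Elements of $X$ have unique preimages. Hence colors and equations determine whether $b'\in\Win(b)$, and thus whether a tuple is local and which entries are centers. On a local tuple, the truth value of $R$ is determined by the color of a center and the $\gamma'$-values of the projected entries. On any other tuple it is determined by $h$.
\hfill$\Diamond$

\medskip
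Now let $b=(a_0,\lambda)$ be any element of $\cB$. We have to find witnesses for it. Choose $\va=(a_0,\ldots,a_m)$ with $\cA\models\psi(\va)$, and let $C_0$ be the cluster containing $0$. We define a second tuple $\va'$ with the same profile.
\begin{description}
\item[Case 1.] If $\ft(\va|_{C_0})$ is disjoint from $K$, we take $\va'$ from Lemma~\ref{lem:kings}.
\item[Case 2.] Otherwise, we put $\va':=\va$.
\end{description}
A cluster $C\ne C_0$ is \emph{moving} if $\va'|_C$ has a frequent $K$-type. The terms of moving clusters are also called moving. All other terms of $T$, including the variable-free ones, are \emph{resting}. A term $t$ is \emph{fixed} if it is resting and $t(\va)\in S$, or if it is a term of $C_0$ and $t(\va)\in\cl(a_0)$. All other terms are \emph{free}.

By Lemma~\ref{lem:court}(c), a frequent type equates no term with a king. So no moving term has the same value under $\va'$, or under $\va$, as a variable-free term. It follows that terms with the same value under $\va$ are classified alike. We also note that
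\begin{equation}\label{eq:kings}
\text{if $t$ is resting and $t(\va)\in K$, then $t(\va')=t(\va)$.}
\end{equation}
This is trivial in Case~2 and for variable-free terms. In Case~1, any other such $t$ belongs to a non-moving cluster different from $C_0$, and Lemma~\ref{lem:kings}(ii) applies.

\medskip\noindent
\underline{Claim II:} Every nonempty set $U$ of values of fixed terms under $\va$ lies in $\Win(u)$ for some $u\in U$.

\smallskip\noindent
\underline{Proof:}
Consider the fixed terms that are not terms of $C_0$. In Case~1 their values lie in $K$, by Lemma~\ref{lem:kings}. In Case~2 they lie in $X$, by Lemma~\ref{lem:court}(b). If $U$ contains no value of a term of $C_0$, then any $u\in U$ will do. Otherwise, apply Lemma~\ref{lem:closure}(i) to the values of terms of $C_0$ in $U$. We get such a value $u$ for which all the others lie in $\Near(u)$. The window of $u$ includes $K$. In Case~2 it includes $X$, because $u$ is within distance $D$ of $K$.
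\hfill$\Diamond$

\medskip
We construct the witnesses in three steps.

\emph{Step 1: choosing points of $\cF$.}
For fixed $t$, put $\eta(t):=h(\sigma_b(t(\va)))$. By Claim~II, the values of all fixed terms lie in one window. So distinct values get distinct points. Using Lemma~\ref{lem:random} for one value at a time, we extend $\eta$ to the free terms so that the following hold.
\begin{itemize}
\item We have $\eta(s)=\eta(t)$ if and only if $s(\va)=t(\va)$.
\item The first coordinate of $\eta(t)$ is $\gamma'(t(\va))$ for resting $t$, and $\gamma(t(\va'))$ for moving $t$.
\item Every polyadic atom over $T$ with a free argument has the same truth value in $\cF$ under $\eta$ as in $\cA$ under $\va$.
\end{itemize}
We write $\eta_2(t)$ for the second coordinate of $\eta(t)$.

\emph{Step 2: replacing the moving clusters.}
One after the other, we replace $\va|_C$ for each moving cluster $C$ by a piece obtained from Lemma~\ref{lem:court}(c). The new piece has the $K$-type of $\va'|_C$, and each of its terms $t$ with a value in $S$ has the label $\eta_2(t)$ under $\ell$. Its footprint has distance more than $D$ from $X$, from the values of the resting terms, and from the pieces chosen earlier. Let $\va''$ be the resulting tuple.

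\medskip\noindent
\underline{Claim III:} The tuples $\va$ and $\va''$ satisfy the same equations over $T$. They also agree on every relational atom over $T$ whose arguments form a local tuple under $\va''$, and in particular on all unary atoms.

\smallskip\noindent
\underline{Proof:}
Resting terms keep their values. The equations inside a moving cluster are determined by its $K$-type, and so agree with those under $\va'$ and $\va$. All other equations with a moving term are false under both $\va$ and $\va''$.

Consider an atom whose arguments are local under $\va''$. If the center is the value of a resting term, then its window contains no value of a moving term, and the arguments are the same as under $\va$. Suppose that the center is the value of a term of a moving cluster $C$. It is farther than $D$ from $X$. So every argument is a term of $C$ or a resting term with a value in $K$. By~\eqref{eq:kings} and the equality of $K$-types, the atom has the same truth value under $\va''$ as under $\va'$. Finally, $\va'$ and $\va$ have the same profile.
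\hfill$\Diamond$

\medskip
\emph{Step 3: lifting to $\cB$.}
For every cluster $C$ we define a map $\lambda_C$ from $\bigcup_{j\in C}\cl(a''_j)$ to $[L]$. It agrees with $\ell$ on $S$. If $C=C_0$, it agrees with $\lambda$ on $\cl(a_0)$. It sends $t(\va'')$ to $\eta_2(t)$ for every free term $t$ of $C$, and it has the value $1$ elsewhere. These requirements are consistent. Indeed, the free terms of $C_0$ have values outside $\cl(a_0)$, and the free terms with values in $S$ are moving and received the right labels in Step~2. For $j\in C$ we put
\[
b_j:=\bigl(a''_j,\lambda_C|_{\cl(a''_j)}\bigr).
\]
Then $b_0=b$. Every term $t$ of $C$ has the value $t(\vb)=(t(\va''),\lambda_C|_{\cl(t(\va''))})$. Terms of different clusters have different projections, and elements of $S$ have unique preimages. So $\vb$ satisfies the same monadic atoms over $T$ as $\va''$, and hence as $\va$.

For fixed $t$ we have $t(\vb)=\sigma_b(t(\va))$. For all $t$ we have $h(t(\vb))=\eta(t)$. For moving terms, the latter uses that $\gamma'=\gamma$ outside $X$ and that $K$-types record $\gamma$.

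Consider a polyadic atom over $T$. If its arguments under $\vb$ are local, then its truth value is that under $\va''$, which by Claim~III is that under $\va$. If they are not local, then by Claim~II some argument is free, since $\sigma_b$ maps $\Win(u)$ onto $\Win(\sigma_b(u))$. The truth value is then taken from $\cF$, and by Step~1 it is again that under $\va$. Hence $\cB\models\psi(\vb)$.
\end{proof}

Lemma~\ref{lem:copy} and Proposition~\ref{prop:expand} together give the following result.

\begin{theorem}[Separated model property]\label{thm:separated}
From a sentence $\mu\wedge\forall x\exists\vy.\,\psi$ in normal form one can compute $N$ and $D$ such that the following holds. If the sentence has a countable model, then it has a countable $(N,D)$-separated model. If it has a finite model, then it has a finite $(N,D)$-separated model.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
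By Lemma~\ref{lem:normal}, it suffices to consider a sentence $\varphi$ in normal form. Compute $N$ and $D$, and take $N$ fresh unary predicate symbols. For every polyadic predicate $R$, choose a Boolean combination $\delta_R(v_1,\ldots,v_r)$ of these predicates, applied to the variables, and of equations $f^i(v_s)\approx f^j(v_t)$ with $i,j\le D$. Up to propositional equivalence there are finitely many choices, and we can list them.

For each choice, replacing every atom $R(\bar t)$ in $\varphi$ by $\delta_R(\bar t)$ yields an MSO sentence. Every model of it expands to a model of $\varphi$. Conversely, if $\varphi$ has a model (a finite model), then by Theorem~\ref{thm:separated} so does one of these MSO sentences. Now apply Theorem~\ref{thm:rabin}.
\end{proof}

\begin{remark}\label{rem:injective}
No Shelah sentence expresses that $f$ is injective, even with auxiliary predicates and constants. Such a sentence would hold in an expansion $\cA$ of infinitely many copies of $(\mathbb Z,+1)$. Replace its leading existential variables by constants, and let $Z=S$ be the union of the orbits of all constants. Proposition~\ref{prop:expand} gives a model on $\cA[\ell]$, and its proof gives $L\ge2$. A non-rigid element $a$ does not belong to $\cl(f(a))$. So it has distinct copies with the same $f$-image.
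\end{remark}


\section{RS and Reachability}\label{sec:reach}

Write $x\rightsquigarrow y$ if $y$ lies in the orbit of $x$. This relation is defined by an MSO formula. It may therefore be used freely inside tests, but RS does not allow it to connect two witnesses. We now show that this restriction is necessary.

\begin{theorem}\label{thm:reach}
Satisfiability and finite satisfiability are undecidable for sentences $\mu\wedge\forall x\exists\vy.\,\psi$ in which $\mu$ is an MSO sentence and $\psi$ is a Boolean combination of binary atoms and of first-order formulas built from monadic atoms and $\rightsquigarrow$.
\end{theorem}

The task is to simulate a second universal quantifier. As in Goldfarb's proof for the G\"odel class with equality~\cite{Goldfarb}, single elements will stand for pairs. An \emph{agent} stands for the pair consisting of its parent and a node to which it points. It can retrieve that node with an existential quantifier, provided that the pointer is unambiguous. But unambiguity is itself a universal statement.

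We break this circle by counting, in a way reminiscent of the Immerman--Szelepcs\'enyi theorem~\cite{Immerman,Szelepcsenyi}. If a set has $n$ elements and at least $n$ of them have some property, then all of them do. To enforce ``at least $n$'', we require that any two of more than $2^{n-1}$ nodes be distinguished by an element with the property. This is a statement about pairs in a smaller copy of the construction.

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
We reduce from the following problem. Given a finite set of tiles, horizontal and vertical compatibility relations, and a set of admissible tiles for each of the four sides, can some square $\{0,\ldots,n\}^2$ with $n\ge1$ be tiled? It is undecidable by the standard encoding of halting computations.

\medskip\noindent
\emph{Trees.}
We encode a finite ordered labeled tree by letting $f$ fix the root, map every first child to its parent, and map every other node to its left neighbor. Unary predicates give the labels and mark the first children. An MSO sentence characterizes these encodings. It says that
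\begin{itemize}
\item an unmarked fixed point, the root, is reachable from all elements;
\item every element has at most one marked and at most one unmarked $f$-preimage;
\item no nonempty set of non-root elements contains an $f$-preimage of each of its members.
\end{itemize}
Finiteness follows by K\"onig's lemma. From now on, \emph{parent} and \emph{child} refer to the encoded tree. A node $x$ is a proper descendant of $y$ exactly if the first child of $y$ is reachable from $x$. Among siblings, $\rightsquigarrow$ gives the order. So $\psi$ may use every relation that is first-order definable from the labels, the descendant relation, and the sibling order.

\medskip\noindent
\emph{Gadgets.}
Every node is labeled as a \emph{gadget}, a \emph{word}, or an \emph{agent}. A word or agent is a \emph{member} of the nearest gadget above it. The sentence $\mu$ says that the structure encodes a tree with the following properties.
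\begin{itemize}
\item The root is a gadget. Every gadget has exactly one child, which is a word.
\item Every word has zero or two children that are words. Agents have no such children.
\item For every gadget, either no member has a gadget as a child, or every member has exactly one. In the first case the gadget is \emph{basic}. In the second case that child is the \emph{auditor} of the member.
\end{itemize}
The words of a gadget form a binary tree. We identify them with binary strings and write $\varepsilon$ for the topmost one. We order the members of a gadget by preorder, so that $\varepsilon$ comes first.

For a non-basic gadget $u$, let $u'$ be the auditor of its word $\varepsilon$. Starting from a gadget $g$, put $u_0:=g$ and $u_{j+1}:=u_j'$ until a basic gadget $u_{n-1}$ is reached. We write $I(g):=\{u_0,\ldots,u_{n-1}\}$ and call $n$ the \emph{rank} of $g$. The relation $u\in I(g)$ is first-order definable: $u$ is a gadget equal to or below $g$, and every non-gadget on the path between them is a child of a gadget.

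\medskip\noindent
\emph{Axioms.}
We use binary predicates $\Ph,Q,\Len,P,R,R'$, and one binary predicate for each tile. For a member $y$ of $g$ and $u\in I(g)$, let $\audit(y,u)$ be the conjunction of the following conditions.
\begin{itemize}
\item $\Ph(y,u)$ and $Q(y,u)$ are not both true. If one of them is true and $u$ is not basic, then $Q(y,u')$ holds.
\item If $y$ is a word and $\Len(y,u)$ holds, then either $y=\varepsilon$ and $u=g$, or $y\ne\varepsilon$, $u\ne g$, and $\Len$ holds between the parent of $y$ and the predecessor of $u$ in $I(g)$.
\end{itemize}
For words $y,z$ of the same gadget we define $\pair(y,z)$ by cases.
\begin{itemize}
\item Suppose that the gadget is the root. If $y$ and $z$ both lie on the leftmost branch $\varepsilon,0,00,\ldots$, then $\pair(y,z)$ says that $(y,z)$ carries exactly one tile, that this tile is compatible with those on $(y0,z)$ and $(y,z0)$ where these exist, and that it satisfies the side conditions if $y$ or $z$ is an end of the branch. Otherwise $\pair(y,z)$ is true.
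\item Suppose that the gadget is the auditor of a member $p$ of a gadget $g$. If $y=z$, then $\pair(y,z)$ is true. If $y\ne z$, it says that
\begin{equation}\label{eq:audit}
\exists u\in I(g).\;\audit(p,u)\wedge\neg\bigl(R(y,u)\leftrightarrow R(z,u)\bigr)
\end{equation}
and, if $p$ is not the last member of $g$ and $g^+$ is the auditor of the next member, that
\begin{equation}\label{eq:next}
\exists u\in I(g^+)\cup\{g\}.\;\neg\bigl(R'(y,u)\leftrightarrow R'(z,u)\bigr).
\end{equation}
\end{itemize}
The axioms are as follows, where $g$ is the gadget to which the members in question belong.
\begin{enumerate}[label=(A\arabic*)]
\item Every member $y$ of a basic gadget $g$ satisfies $\audit(y,g)$.
\item Every member $y$ is an agent with $\Ph(y,g)$, or has an agent child $x$ with $\Ph(x,g)$ and $P(x,\varepsilon)$.
\item For every agent $x$, with parent $y$, there are $u\in I(g)$ and words $z,z0,z1$ of $g$ such that $\Ph(x,u)$, $P(x,z)$, $\Len(z,u)$, and the following conditions hold.
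\begin{enumerate}[label=(\alph*)]
\item $P(y,z0)$ and $P(y,z1)$ are not both true, and each of them implies $P(y,z)$.
\item If $u$ is basic, then $z0$ and $z1$ have no words as children. Otherwise, $y$ is an agent with $\Ph(y,u')$, or $y$ has agent children $x_0,x_1$ with $\Ph(x_i,u')$ and $P(x_i,zi)$ for $i=0,1$.
\item If $y$ is a word, then $\pair(y,z)$, $\pair(y,z0)$, and $\pair(y,z1)$ hold.
\end{enumerate}
\end{enumerate}
Each axiom quantifies universally over one node. All other nodes it mentions are existential witnesses in positive positions, or values of definable partial functions, used only where they are defined. The latter can be named by further existential variables. So the axioms can be written as one sentence $\forall x\exists\vy.\,\psi$ of the required form.

\medskip\noindent
\underline{Claim I:} In any model, the words of a gadget $g$ of rank $n$ are exactly the strings of length at most $n$, and $\pair(y,z)$ holds for all of them.

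\smallskip\noindent
\underline{Proof:}
We use induction on the number of nodes below $g$. We first show $\audit(p,u)$ for all members $p$ and all $u\in I(g)$. For basic $g$ this is (A1). Otherwise, consider a member $p$ whose auditor has rank $r\ge1$. By the induction hypothesis, the auditor has $2^{r+1}-1>2^r$ words, and all pairs of them satisfy $\pair$. A set that distinguishes more than $2^r$ words has at least $r+1$ elements. So~\eqref{eq:next} shows that the auditor of the next member has rank at least $r$. The auditor of the first member has rank $n-1$. Hence all auditors of members of $g$ have rank at least $n-1$. Now~\eqref{eq:audit} shows that $\audit(p,u)$ holds for at least $n$ elements $u$ of $I(g)$, that is, for all of them.

Together with (A3), it follows that every agent $x$ of $g$ satisfies $\Ph(x,u_j)$ for exactly one $j<n$. We call $j$ the \emph{phase} of $x$, and we give words the phase $n$. It also follows, by induction on $j$, that $\Len(z,u_j)$ implies that the word $z$ has length $j$.

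We prove the following statement by induction on $j<n$.
\begin{quote}
For every member $y$ of phase greater than $j$ and every word $z$ of length $j$, there is an agent child $x$ of $y$ at which (A3) can only be satisfied with $u_j$ and $z$.
\end{quote}
There is an agent child $x$ of phase $j$ with $P(x,z)$. For $j=0$ this follows from (A2). For $j>0$ it follows from (A3)(b) and the statement for $y$ and the parent of $z$. The witnesses for (A3) at $x$ must be $u_j$ and some word $z^*$ of length $j$ with $P(x,z^*)$. Since $x$ has phase $j$, the statement for smaller lengths applies to the member $x$. So condition (a) holds, with $x$ in place of $y$, at all words of length less than $j$. If $z^*\ne z$, then $P(x,\cdot)$ propagates from $z$ and $z^*$ to both children of their longest common prefix. This contradicts (a). Hence $z^*=z$.

We apply the statement to the words $y$. By (A3), every word of length less than $n$ has two word children. By (b), the words of length $n$ have none. By (c), $\pair(y,z)$ holds for all words.
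\hfill$\Diamond$

\medskip
Applied to the root, Claim~I shows that every model yields a tiling of a square.

\medskip\noindent
\underline{Claim II:} If some square can be tiled, then the sentence has a finite model.

\smallskip\noindent
\underline{Proof:}
We construct a gadget of rank $n$ by recursion. Its words are the strings of length at most $n$, and they have phase $n$. A member of phase $i$ gets one agent child for every word $z$ of length less than $i$. The \emph{target} of this agent is $z$, and its phase is the length of $z$. Phases decrease, so there are finitely many members. If $n>1$, every member gets an auditor of rank $n-1$.

For an agent $x$ of phase $i$, let $\Ph(x,u_j)$ hold if $j=i$, let $Q(x,u_j)$ hold if $j>i$, and let $P(x,z)$ hold if $z$ is a prefix of its target. These predicates are false in all other cases. Let $\Len(z,u_j)$ hold exactly if $z$ has length $j$. The first argument determines the gadget, so the definitions do not conflict. They satisfy all conditions $\audit(y,u)$, and also (A1), (A2), and (A3) apart from (c), with the phase and target of the agent as witnesses.

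An auditor of rank $r$ has fewer than $2^{r+1}$ words, and the sets in~\eqref{eq:audit} and~\eqref{eq:next} have $r+1$ elements. So we can let $R$ and $R'$ associate distinct subsets of these sets with distinct words. Finally, given a tiling of $\{0,\ldots,n\}^2$, take a gadget of rank $n$ as the root and put the tile at position $(i,j)$ on the pair $(0^i,0^j)$. Now (c) holds as well.
\hfill$\Diamond$

\medskip
The sentence is computable from the tiling problem, and all its models are finite. So both satisfiability problems are undecidable.
\end{proof}


\section{Conclusion}

The Rabin fragment and the Shelah fragment have a decidable common extension. It is closed under conjunction, and it accommodates two-variable logic and, over countable structures, monadic second-order quantification. The reason is that a single universal quantifier cannot prevent the relations from being separated, even when the function is subject to arbitrary MSO constraints. This ceases to give a decision procedure once the witnesses can be related by MSO formulas with two free variables, because a second universal quantifier can then be simulated.

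We have not analyzed the complexity of RS. It inherits the non-elementary lower bound of the Rabin fragment~\cite{BGG}, and the recursion in Lemma~\ref{lem:kings} is of the kind that defines Ackermann's function.

Two further questions arise. The proof of Theorem~\ref{thm:reach} relies on branching, so it does not settle whether reachability can be admitted when $f$ is injective. That case includes words with their linear order. It would also be interesting to know whether RS tolerates additional function symbols in the non-equational atoms of its $\exists^*\forall\exists^*$ part. A positive answer would bring the Gurevich--Maslov--Orevkov fragment into the same decidable class.


\end{document}
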